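\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{corol}[prop]{Corollary}
\newtheorem{theo}[prop]{Theorem}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Var{\mathrm{Var}}
\def\eps{\varepsilon}
\def\tB{\widetilde{B}}
\def\hB{\widehat{B}}
\def\tN{\widetilde{N}}
\def\hN{\widehat{N}}
\def\st{\leq_{\mathrm{st}}}
\newcommand\ind[1]{\mathbf{1}_{\{#1\}}}

\title[Stochastic Bounds for a Variable $M/M/1$ Queue]{Sharp Stochastic Bounds for the Busy Period of an $M/M/1$ Queue in a Stationary Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The service rate of an $M/M/1$ queue is replaced by a stationary process with finite mean,
independent of the input, and a busy period is started with one customer at a fixed time. We
show that its duration and the number of customers it serves are, jointly, stochastically
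larger than when the rate is replaced by its mean, and stochastically smaller than when the
rate is frozen at its initial value. The maximum queue length, taken separately, obeys the
same two bounds. The fluctuations need not be small or positively correlated. The lower bound
on the probability that the busy period exceeds $t$ is attained exactly when the total
capacity offered on $[0,t]$ is deterministic. An identity for the gap gives the leading
correction to the law of the duration, both for small bounded perturbations of a stable queue
and for fast finite-state Markov environments.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
This paper deals with an $M/M/1$ queue whose service rate is a stationary process $(\mu(t))$,
independent of the input. Such a queue describes a link on which elastic flows share the
bandwidth left over by other traffic. Two approximations are commonly used for it. The
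reduced service rate (RSR) approximation replaces $\mu(t)$ by its mean $\bar\mu$. The
quasi-stationary approximation freezes the rate at the random value $\mu(0)$.

Antunes, Fricker, Guillemin and Robert~\cite{AFGR} studied the duration $\tB$ of the busy
period started by one customer, with the environment at equilibrium, for a rate of the form
$c+\eps p(X(t))$. They expanded $\E(\tB)$ to second order in $\eps$. They concluded that the
RSR approximation underestimates this mean when $\eps$ is small, $p$ has constant sign and the
covariance of $(p(X(t)))$ is non-negative.

We ask whether the RSR approximation errs in the same direction for the whole
\emph{distribution} of this busy period. The answer is positive for every stationary rate with
finite mean. Write $\tN$ for the number of customers served and $\widetilde H$ for the maximum
queue length. Let a hat refer to the averaged queue and a star to the frozen one.
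Theorems~\ref{main} and~\ref{height} state that, in the usual stochastic order,
\begin{equation}\label{intro}
(\hB,\hN)\st(\tB,\tN)\st(B^*,N^*)\qquad\text{and}\qquad
\widehat H\st\widetilde H\st H^*.
\end{equation}
The bounds on $\P(\tB>t)$ are the best possible in terms of the law of $\mu(0)$. For a
periodic rate with a uniform phase, however large its oscillations, the tails of $\tB$ and
$\hB$ touch at every multiple of the period and never cross.

Comparisons with averaged and frozen queues go back to the conjectures of Ross~\cite{Ross} on
variable arrival rates. Rolski~\cite{Rolski81,Rolski86} proved the lower and the upper bound
for the mean delay. Bounds of this type for a variable capacity appear in Delcoigne,
Prouti\`ere and R\'egni\'e~\cite{DPR}. Monotonicity in the speed of the environment holds under
dependence assumptions, see Chang, Chao and Pinedo~\cite{CCP}, B\"auerle and Rolski~\cite{BR}
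and the survey by Leskel\"a~\cite{Leskela}. Shmalo~\cite{Shmalo} has recently shown that it can
fail for general service times. These works concern means or convex functionals of the workload
and the delay. In the usual stochastic order, Asmussen, Frey, Rolski and Schmidt~\cite{AFRS}
compare ruin probabilities under monotonicity conditions on a Markov environment. Bodas and
Jacobovic~\cite{BJ} bound functionals of a busy period by using a constant arrival rate that
dominates the variable one.

The link between~\eqref{intro} and this literature is the following. If the queue starts empty,
its mean workload at time $t$ is $\lambda\int_0^t\P(\tB>u)\,du$, where $\lambda$ is the arrival
rate (Section~\ref{transient}). Comparing mean workloads thus orders the \emph{integrals} of the
tails, whereas~\eqref{intro} orders the tails themselves. We are not aware of an earlier
pointwise comparison, even for a two-state Markov environment.

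The proof for $(\tB,\tN)$ adapts the exchangeability argument behind Kac's formula~\cite{Kac} for
the mean maximum of a random walk. It is also related to Garsia's proof~\cite{Garsia} of the
maximal ergodic lemma and to the ballot theorems of Tak\'acs~\cite{Takacs} and
Kallenberg~\cite{Kallenberg}. The new step is to condition on the total work brought by the
customers rather than on the end point of the walk. Enough symmetry then remains to compute one
expectation exactly in any environment, and both bounds follow from it.

Section~\ref{model} sets up the model. The pair $(\tB,\tN)$ is treated in
Section~\ref{duration} and the maximum $\widetilde H$ in Section~\ref{maximum}.
Section~\ref{applications} measures the error of the RSR approximation, treats variable arrival
rates, and shows by examples that some natural strengthenings are false. Three classical facts
are collected in the Appendix.

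\section{Model}\label{model}
\subsection{Notation and Assumptions}
An \emph{environment} is a measurable, strictly stationary, non-negative process
$(\mu(t),t\in\R)$ with $\bar\mu=\E(\mu(0))<\infty$. The capacity offered on $[0,t]$ is
\[
S(t)=\int_0^t\mu(s)\,ds .
\]
One customer is present at time $0$, and the others arrive according to a Poisson process
$(A(t))$ with rate $\lambda>0$. The service requirements $\sigma_1,\sigma_2,\ldots$ are i.i.d.
exponential with mean~$1$. Environment, arrivals and requirements are independent. We put
$\Gamma_0=0$ and $\Gamma_n=\sigma_1+\cdots+\sigma_n$. The density of $\Gamma_n$ is
\[
\gamma_n(x)=e^{-x}\frac{x^{n-1}}{(n-1)!},
\]
and $\P(A(t)=n-1)=\gamma_n(\lambda t)$.

The duration of the busy period and its number of customers are
\[
\tB=\inf\{t\geq0:\Gamma_{1+A(t)}\leq S(t)\},\qquad \tN=1+A(\tB).
\]
The largest number of customers present during the busy period, under service in order of
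arrival, is $\widetilde H$. No stability condition is imposed, so these variables may be infinite.

The constant $\bar\mu$ and the random constant $\mu(0)$ are themselves environments. They define
the \emph{averaged queue}, with variables $\hB$, $\hN$, $\widehat H$, and the \emph{frozen
queue}, with variables $B^*$, $N^*$, $H^*$.

We write $(B,N)\st(B',N')$ if $\E\psi(B,N)\leq\E\psi(B',N')$ for every bounded $\psi$ on
$\R_+\times\{1,2,\ldots\}$ that is non-decreasing in both variables, with the convention
$\psi(\infty,\infty)=\sup\psi$.

\subsection{The Walk Attached to a Time Window}\label{window}
Fix $t>0$ and $n\geq1$, and define
\[
\widetilde q_n(t)=\P(\tB>t\mid A(t)=n-1),
\]
and likewise $\widehat q_n(t)$ and $q_n^*(t)$. Given $A(t)=n-1$, the arrival times
$U_1<\cdots<U_{n-1}$ are uniform order statistics on $[0,t]$. Set $U_0=0$, $U_n=t$ and
\[
Z_k=\Gamma_k-S(U_k),\qquad 0\leq k\leq n .
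\]
Expectations involving this walk are always taken given $A(t)=n-1$. The symbol $\E_g$ means that
we also condition on $\Gamma_n=g$.

Let $M=\min_{1\leq k\leq n-1}Z_k$, with $M=+\infty$ if $n=1$, and
\begin{equation}\label{Delta}
\Delta=\min_{1\leq k\leq n}Z_k-\min_{0\leq k\leq n-1}Z_k=\min(M,Z_n)-\min(M,0).
\end{equation}
This variable has two pathwise properties:
\begin{gather}
\Delta^+=\Big(\min_{1\leq k\leq n}Z_k\Big)^+,\label{P1}\\
\Delta\text{ lies between }0\text{ and }Z_n.\label{P2}
\end{gather}
For~\eqref{P1}, both sides vanish if $M\leq0$, and $\Delta=\min(M,Z_n)$ if $M>0$.
Property~\eqref{P2} holds because $x\mapsto\min(M,x)$ is non-decreasing and $1$-Lipschitz.

\section{Busy period analysis: Duration and number of customers}\label{duration}
We first express $\widetilde q_n(t)$ through $\Delta^+$, and then compute the mean of $\Delta$.

\begin{lem}\label{repr}
In every environment, $\widetilde q_n(t)=\E(\Delta^+)$.
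\end{lem}
\begin{proof}
The function $u\mapsto\Gamma_{1+A(u)}-S(u)$ does not increase between arrivals, and
$\P(Z_k=0)=0$ for $k\geq1$. Up to a null event, $\tB>t$ is therefore equivalent to
$\min_{1\leq k\leq n}Z_k>0$. This minimum equals $\sigma_1-I$, where
\[
I=\max_{1\leq k\leq n}\big(S(U_k)-\sigma_2-\cdots-\sigma_k\big)\geq S(U_1)\geq0
\]
is independent of $\sigma_1$. For $x\geq0$ one has $\P(\sigma_1>x)=e^{-x}=\E((\sigma_1-x)^+)$.
Hence $\widetilde q_n(t)=\E((\sigma_1-I)^+)$, which is $\E(\Delta^+)$ by~\eqref{P1}.
\end{proof}

\begin{lem}\label{mean}
In every environment and for every $g>0$,
\[
\E_g(\Delta)=\frac{g-\bar\mu t}{n}.
\]
\end{lem}
\begin{proof}
Let $\tau_i=U_i-U_{i-1}$ and $z_i=Z_i-Z_{i-1}$. Given $\Gamma_n=g$, the pairs
$(\sigma_i,\tau_i)$, $1\leq i\leq n$, are exchangeable and independent of the environment. In
particular
\[
\E_g(z_1)=\E_g(\sigma_1)-\bar\mu\,\E_g(\tau_1)=(g-\bar\mu t)/n .
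\]
Condition on these pairs and shift the environment by $\tau_1$. By stationarity,
$(z_2,\ldots,z_n)$ has the law of the increments of the walk built, from time $0$, with the pairs
of indices $2,\ldots,n$. By exchangeability, this is the law of $(z_1,\ldots,z_{n-1})$.

Put $F(y_1,\ldots,y_{n-1})=\min(0,y_1,y_1+y_2,\ldots,y_1+\cdots+y_{n-1})$.
Definition~\eqref{Delta} reads
\[
\Delta=z_1+F(z_2,\ldots,z_n)-F(z_1,\ldots,z_{n-1}).
\]
The last two terms are integrable and have the same law, so $\E_g(\Delta)=\E_g(z_1)$.
\end{proof}

\begin{prop}[Bounds for a given number of arrivals]\label{core}
For all $t>0$, $n\geq1$ and $g>0$,
\begin{equation}\label{sandwich}
\frac1n(g-\bar\mu t)^+\leq\E_g(\Delta^+)\leq\frac1n\E\big((g-t\mu(0))^+\big).
\end{equation}
The left and right members are the values of $\E_g(\Delta^+)$ for the averaged and the frozen
queue. Consequently,
\begin{equation}\label{qn}
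\widehat q_n(t)\leq\widetilde q_n(t)\leq q^*_n(t).
\end{equation}
\end{prop}
\begin{proof}
The lower bound follows from Lemma~\ref{mean} and $\E_g(\Delta^+)\geq(\E_g(\Delta))^+$.

For the upper bound, introduce the environment $\mu'(s)=\min(\mu(s),g/t)$, with its walk $(Z'_k)$
and its variable $\Delta'$. Since $Z'_k\geq Z_k$ for all $k$, property~\eqref{P1} gives
$\Delta^+\leq(\Delta')^+$. The new capacity on $[0,t]$ is at most $g$, so $Z'_n\geq0$, and
$\Delta'\geq0$ by~\eqref{P2}. Lemma~\ref{mean}, applied to $\mu'$, now yields
\[
\E_g(\Delta^+)\leq\E_g(\Delta')=\frac{g-\E(\min(t\mu(0),g))}{n}
=\frac1n\E\big((g-t\mu(0))^+\big).
\]

When the rate is a constant $c\geq0$, both bounds equal $(g-ct)^+/n$. Taking $c=\bar\mu$, or
conditioning on $\mu(0)=c$, identifies the two outer members of~\eqref{sandwich}. Integration
against $\gamma_n(g)\,dg$ and Lemma~\ref{repr} give~\eqref{qn}.
\end{proof}

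Because~\eqref{qn} holds for each $n$ separately, it controls the joint law of $\tB$ and $\tN$.

\begin{theo}\label{main}
For every $\lambda>0$ and every environment,
\begin{equation}\label{joint}
(\hB,\hN)\st(\tB,\tN)\st(B^*,N^*).
\end{equation}
In particular $\P(\hB>t)\leq\P(\tB>t)\leq\P(B^*>t)$. For a given $t>0$,
\begin{itemize}
\item[(a)] $\P(\tB>t)=\P(\hB>t)$ if and only if $S(t)=\bar\mu t$ almost surely;
\item[(b)] $\P(\tB>t)=\P(B^*>t)$ if and only if almost every path of the environment is constant
almost everywhere.
\end{itemize}
\end{theo}
\begin{proof}
Let $\psi$ be bounded and non-decreasing, and assume first that it is Lipschitz in $t$. Put
\[
\mathcal G\psi(t,n)=\partial_t\psi(t,n)+\lambda\big(\psi(t,n+1)-\psi(t,n)\big)\geq0 .
\]
Use the filtration generated by $(A(t))$, with the whole environment and all requirements known
at time $0$. Then $\tB$ is a stopping time and
\[
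\psi(t,1+A(t))-\int_0^t\mathcal G\psi(u,1+A(u))\,du
\]
is a martingale. Stop it at $\min(\tB,T)$ and let $T\to\infty$. Monotone convergence gives
\begin{equation}\label{dynkin}
\E\psi(\tB,\tN)=\psi(0,1)+\sum_{n\geq1}\int_0^\infty
\mathcal G\psi(t,n)\,\gamma_n(\lambda t)\,\widetilde q_n(t)\,dt .
\end{equation}
The same formula holds for the averaged and frozen queues, so~\eqref{qn} orders the three
expectations.

For a general $\psi$, apply this to $\psi_h(t,n)=h^{-1}\int_t^{t+h}\psi(u,n)\,du$, which has the
same supremum. As $h\downarrow0$, $\psi_h$ tends to $\psi$ outside a countable set. The law of
$\tB$ has no finite atom, since $\tB=t$ implies $\Gamma_{1+A(t)}=S(t)$. Dominated convergence
proves~\eqref{joint}.

We turn to the cases of equality. Since $\P(\tB>t)=\sum_n\gamma_n(\lambda t)\widetilde q_n(t)$,
equality of two tails at $t$ forces the corresponding equality in~\eqref{qn} for $n=1$. Now
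\[
\widehat q_1(t)=e^{-\bar\mu t},\qquad \widetilde q_1(t)=\E\big(e^{-S(t)}\big),\qquad
q_1^*(t)=\E\Big(\frac1t\int_0^te^{-t\mu(s)}\,ds\Big).
\]
By strict convexity of the exponential, $\widetilde q_1(t)=\widehat q_1(t)$ implies
$S(t)=\bar\mu t$ almost surely. Conversely, in that case $Z_n=g-\bar\mu t$ is deterministic given
$\Gamma_n=g$. Then $\Delta$ has a fixed sign by~\eqref{P2}, and the lower bound
in~\eqref{sandwich} is attained for all $n$ and $g$. This proves~(a).

Similarly, $\widetilde q_1(t)=q_1^*(t)$ implies that almost every path is constant almost
everywhere on $[0,t]$. By stationarity the same holds on each of the overlapping intervals
$[jt/2,jt/2+t]$, $j\in\mathbb Z$, and hence on $\R$. Conversely, if the paths are constant, the
constant has the law of $\mu(0)$ and the queue is the frozen one. This proves~(b).
\end{proof}

By Strassen's theorem~\cite{Strassen}, the three busy periods can be built on one probability
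space in such a way that $\hB\leq\tB\leq B^*$ and $\hN\leq\tN\leq N^*$ almost surely.

\begin{corol}[Optimality]\label{opt}
Fix $t>0$ and the law of $\mu(0)$. Over all environments with this marginal law, the minimum of
$\P(\tB>t)$ is $\P(\hB>t)$ and its maximum is $\P(B^*>t)$.
\end{corol}
\begin{proof}
The frozen environment attains the maximum. Let $Q$ be the quantile function of $\mu(0)$ and let
$V$ be uniform on $[0,1]$. The environment $\mu(s)=Q((V+s/t)\bmod 1)$ has the prescribed marginal
law and satisfies $S(t)=\bar\mu t$.
\end{proof}

\section{Busy period: Maximum queue length}\label{maximum}
The variable $\widetilde H$ calls for a different argument, which goes through a queue with a
finite buffer. Given the environment, potential departures form a Poisson process with intensity
$\mu(s)$, and each of them removes a customer if one is present.

Fix $K\geq1$ and $T>0$. Let $(L(s),0\leq s\leq T)$ be the length of a queue that starts empty and
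holds at most $K$ customers, and let $\ell$ be the number of arrivals that it loses. For a
deterministic rate $m\geq0$ in $L^1[0,T]$, denote by $\phi(m)$ the mean of $\ell$.

\begin{lem}\label{loss}
In every environment, $\E(\phi(\mu))/T\to\lambda\,\P(\widetilde H>K)$ as $T\to\infty$.
\end{lem}
\begin{proof}
Delete the arrivals one at a time, earliest first. Deleting the arrival at time $a$ amounts to
comparing two queues that start at time $a$ with one customer and with none. They differ by one
customer until the larger queue either empties or loses an arrival, and they coincide afterwards.
So the number of losses drops by one if a busy period with unlimited buffer, started at time $a$
with one customer, reaches $K+1$ before time $T$. Otherwise it is unchanged.

Thus $\ell$ is the sum of these indicators over the arrivals. Mecke's formula and stationarity
give $\E(\phi(\mu))=\lambda\int_0^T\beta(T-a)\,da$, where $\beta(s)$ is the probability that the
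busy period started at $0$ reaches $K+1$ before time $s$. Finally,
$\beta(s)\uparrow\P(\widetilde H>K)$.
\end{proof}

Let $\ell_u$ and $\ell_{uv}$ be the numbers of losses when a potential departure is added at $u$,
or at both $u$ and $v$. All epochs are assumed distinct.

\begin{lem}\label{second}
To each loss epoch $\theta$ of $L$ one can attach a set $I_\theta\subset[0,T]$, which depends only
on the original arrivals and potential departures, such that
\[
\ell_{uv}-\ell_u-\ell_v+\ell=\sum_\theta\ind{u\in I_\theta}\ind{v\in I_\theta}.
\]
\end{lem}
\begin{proof}
Let $d$ be the difference between $L$ and the length of the queue with added departures. It
changes only in the following ways. At an added departure it becomes $\min(d+1,L)$. At an
original potential departure it becomes $\min(d,L)$, with the new value of $L$. At a loss epoch
of $L$, if $d>0$, then $d$ decreases by one and that loss is avoided.

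Let $\theta(w)$ be the first loss epoch strictly after $w$. Call $w$ \emph{useful} if $\theta(w)$
exists and $L\geq1$ on $[w,\theta(w)]$. The rules above show that $\ell-\ell_u$ is $1$ if $u$ is
useful and $0$ otherwise.

Take $u<v$. If $u$ is not useful, then $d$ returns to $0$ before any further loss, and
$\ell_{uv}=\ell_v$. If $u$ is useful and $\theta(u)<v$, the two added departures act separately.
In both cases the second difference vanishes.

In the remaining case, $u$ and $v$ are useful and $\theta(u)=\theta(v)=\theta$. The loss at
$\theta$ is avoided. A second loss is avoided if and only if $L\geq2$ on $[v,\theta]$ and $\theta$
is useful. The second difference is therefore $1$ if $v$ belongs to
\[
I_\theta=\Big\{w\text{ useful}:\ \theta(w)=\theta,\text{ and either }\min_{[w,\theta]}L=1
\text{ or }\theta\text{ is not useful}\Big\},
\]
and $0$ otherwise. In this case $v\in I_\theta$ implies $u\in I_\theta$, which gives the formula.
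\end{proof}

The lemma makes the second derivative of $\phi$ positive semidefinite. The same mechanism is used
by Dughmi, Roughgarden and Yan~\cite{DRY} to show that the mean rank of a Poisson sample in a
matroid is concave in the intensity.

\begin{theo}\label{height}
For every $\lambda>0$, every environment and every $K\geq1$,
\[
\P(\widehat H>K)\leq\P(\widetilde H>K)\leq\P(H^*>K).
\]
\end{theo}
\begin{proof}
Let $\bar\ell(s_1,\ldots,s_k)\in[0,\lambda T]$ be the mean number of losses when the potential
departures are $s_1,\ldots,s_k$. The series
\[
\phi(m)=e^{-\int_0^Tm}\sum_{k\geq0}\frac1{k!}\int_{[0,T]^k}\bar\ell(s_1,\ldots,s_k)
\prod_{i=1}^km(s_i)\,ds_i
\]
can be differentiated term by term in $L^1[0,T]$. With expectations taken at rate $m$, its first
two derivatives have the kernels
\[
\phi'(m;u)=\E(\ell_u-\ell)\in[-1,0],\qquad \phi''(m;u,v)=\E(\ell_{uv}-\ell_u-\ell_v+\ell).
\]
By Lemma~\ref{second}, the second kernel is positive semidefinite and pointwise non-negative.
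Hence $\phi$ is convex on non-negative rates, and $\phi'(m;u)$ is non-decreasing in $m$.

Convexity gives $\phi(\mu)\geq\phi(\bar\mu)+\int_0^T\phi'(\bar\mu;u)(\mu(u)-\bar\mu)\,du$, so that
$\E(\phi(\mu))\geq\phi(\bar\mu)$.

For the other bound, differentiate along the Lipschitz path $r\mapsto\min(\mu,r)$ and use the
monotonicity of $\phi'$:
\begin{align*}
\phi(\mu)-\phi(0)&=\int_0^\infty\!\!\int_0^T\ind{\mu(u)>r}\,\phi'(\min(\mu,r);u)\,du\,dr\\
&\leq\int_0^\infty\!\!\int_0^T\ind{\mu(u)>r}\,\phi'(r;u)\,du\,dr .
\end{align*}
The mean of the last expression depends only on the law of $\mu(0)$, and the inequality is an
equality for the frozen environment. Thus $\E(\phi(\mu))$ is at most its value for the frozen
queue. Divide both bounds by $\lambda T$ and apply Lemma~\ref{loss}.
\end{proof}

By Lemma~\ref{loss}, this theorem also orders the long-run mean loss rates of the three
$M/M/1/K$ queues. For $K=1$ and a variable arrival rate, bounds of this kind are due to Chang and
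Pinedo~\cite{CP}. We do not know whether the triple $(\tB,\tN,\widetilde H)$ is jointly ordered.

\section{Applications}\label{applications}
\subsection{The Transient Mean Queue Length}\label{transient}
Let $\widetilde L(t)$ be the length of the queue with unlimited buffer that starts empty. Its
mean is also the mean workload. The deletion argument of Lemma~\ref{loss} shows that an arrival at
time $a$ contributes one unit to $\widetilde L(t)$ exactly when the busy period started at $a$
with one customer is still running at $t$. Hence
\[
\E(\widetilde L(t))=\lambda\int_0^t\P(\tB>u)\,du .
\]
By Theorem~\ref{main}, the differences $\E(\widetilde L(t))-\E(\widehat L(t))$ and
$\E(L^*(t))-\E(\widetilde L(t))$ are therefore non-decreasing in $t$. Bounds of Rolski's type say
that they are non-negative.

\subsection{The Error of the RSR Approximation}
Put $e(t)=\P(\tB>t)-\P(\hB>t)$ and $\delta=S(t)-\bar\mu t$. Let $J$ be the interval with end
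points $\bar\mu t$ and $S(t)$, and define
\[
R=\sum_{n\geq1}\gamma_n(\lambda t)\int_J\gamma_n(g)\,\E_g\big(|\Delta|\bigm|S\big)\,dg ,
\]
where the conditioning is on the whole path of $S$.

\begin{prop}\label{error}
In every environment $e(t)=\E(R)$, and
\begin{equation}\label{Rbound}
0\leq R\leq\frac{\delta^2}{2}\,\sup_{g\in J}\,e^{-(\sqrt g-\sqrt{\lambda t})^2}.
\end{equation}
In particular $e(t)\leq\frac12\Var(S(t))$. If the rate is bounded by a constant $C$, then also
$e(t)\geq\frac12e^{-(\lambda+C)t}\Var(S(t))$.
\end{prop}
\begin{proof}
By Lemma~\ref{mean}, the gap in the first inequality of~\eqref{sandwich} is $\E_g(\Delta^+)$ if
$g\leq\bar\mu t$, and $\E_g(\Delta^-)$ if $g>\bar\mu t$. By~\eqref{P2},
$\Delta^+=|\Delta|\ind{S(t)<g}$ and $\Delta^-=|\Delta|\ind{S(t)>g}$. For $g\neq\bar\mu t$ the gap
is thus $\E_g(|\Delta|\ind{g\in J})$, and Fubini's theorem gives $e(t)=\E(R)$.

Next, $|\Delta|\leq|g-S(t)|$ and $\int_J|g-S(t)|\,dg=\delta^2/2$. Together with~\eqref{A1}, this
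proves~\eqref{Rbound}. For the last assertion, keep only the contribution of $n=1$ to $e(t)$,
which is $e^{-\lambda t}\E(e^{-S(t)}-e^{-\bar\mu t})$, and apply Taylor's formula.
\end{proof}

When the capacity is close to linear, $R$ can be evaluated. Let $b_c$ denote the density of the
busy period of the $M/M/1$ queue with rates $\lambda$ and $c$.

\begin{lem}\label{local}
Fix $t>0$ and $c>0$. There is a deterministic function $\omega$, with $\omega(\eta)\to0$ as
$\eta\to0$, such that
\[
\Big|R-\frac{b_c(t)}{2c}\,\delta^2\Big|\leq\omega(\eta)\,\delta^2
\]
whenever $\eta<ct$, $|\bar\mu-c|\,t\leq\eta$ and $\sup_{u\leq t}|S(u)-cu|\leq\eta$.
\end{lem}
\begin{proof}
Let $W_n=\min_{1\leq k\leq n-1}(\Gamma_k/\Gamma_n-U_k/t)$, with $W_1=+\infty$. This variable is
independent of $\Gamma_n$ and $S$. If $\Gamma_n=g\in J$, then $|g-ct|\leq\eta$, and so
\[
\big|Z_k-g(\Gamma_k/\Gamma_n-U_k/t)\big|=|gU_k/t-S(U_k)|\leq2\eta,\qquad 1\leq k\leq n .
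\]
In particular $|Z_n|\leq2\eta$. By~\eqref{Delta}, $\Delta=Z_n$ if $gW_n>4\eta$, and $\Delta=0$ if
$gW_n<-4\eta$. Since $\P(W_n>0)=1/n$ by~\eqref{A3},
\[
\Big|\E_g\big(|\Delta|\bigm|S\big)-\frac{|g-S(t)|}{n}\Big|
\leq|g-S(t)|\;\P\Big(|W_n|\leq\frac{4\eta}{ct-\eta}\Big).
\]
Each $\gamma_n$ is bounded by $1$ and $1$-Lipschitz. Integrate over $J$, sum over $n$ and
use~\eqref{A2}. This gives the stated inequality with
\[
\omega(\eta)=\frac\eta2+\frac12\sum_{n\geq1}\gamma_n(\lambda t)\,
\P\Big(|W_n|\leq\frac{4\eta}{ct-\eta}\Big),
\]
which tends to $0$ because $\P(W_n=0)=0$.
\end{proof}

\subsection{Small Perturbations}
Take $\mu(t)=c+\eps p(X(t))$ as in~\cite{AFGR}. Here $(X(t))$ is any measurable stationary
process, and $p$ is bounded and may change sign. Let
\[
v(t)=\Var\Big(\int_0^tp(X(s))\,ds\Big)=2\int_0^t(t-u)\,C_p(u)\,du ,
\]
where $C_p$ is the covariance function of $(p(X(t)))$.

\begin{prop}[Second order term of the distribution]\label{small}
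Assume $\lambda<c$ and let $B$ have density $b_c$. For every $t>0$,
\[
\lim_{\eps\to0}\frac{\P(\tB>t)-\P(\hB>t)}{\eps^2}=\frac{b_c(t)\,v(t)}{2c}.
\]
If $f$ is continuously differentiable and $f'$ has at most polynomial growth, then
\[
\lim_{\eps\to0}\frac{\E f(\tB)-\E f(\hB)}{\eps^2}=\frac1{2c}\,\E\big(f'(B)\,v(B)\big).
\]
\end{prop}
\begin{proof}
Since $\E(\delta^2)=\eps^2v(t)$, the first limit follows from Proposition~\ref{error} and
Lemma~\ref{local} with $\eta=|\eps|\,\|p\|_\infty t$.

Choose $c_0\in(\lambda,c)$. For small $\eps$ the rate stays above $c_0$, so $\tB$ and $\hB$ have
exponential moments and $\E f(\tB)-\E f(\hB)=\int_0^\infty f'(t)e(t)\,dt$. By~\eqref{Rbound},
\[
0\leq\eps^{-2}e(t)\leq\tfrac12\|p\|_\infty^2\,t^2\,e^{-(\sqrt{c_0}-\sqrt\lambda)^2t},
\]
and dominated convergence applies.
\end{proof}

For $f(t)=t$ the limit is $c^{-1}\E\int_0^B(B-u)C_p(u)\,du$. This is the expression found
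in~\cite[Section~5.1]{AFGR} for $p\geq0$, and it is thus valid for every bounded $p$. In the form
$\E(v(B))/(2c)$ it is seen to be positive unless $p(X(0))$ is almost surely constant, whatever the
sign of $C_p$.

\subsection{Fast Environments}
Let $(X(t))$ be a stationary irreducible Markov chain on a finite set, and let
$\mu(t)=h(X(\alpha t))$ with $h\geq0$ and $\bar\mu>0$. The amplitude is no longer small. Put
$\kappa=2\int_0^\infty\mathrm{Cov}\big(h(X(0)),h(X(u))\big)\,du$.

\begin{prop}
For every $t>0$,
\[
\lim_{\alpha\to\infty}\alpha\big(\P(\tB>t)-\P(\hB>t)\big)
=\frac{\kappa\,t\,b_{\bar\mu}(t)}{2\bar\mu}.
\]
\end{prop}
\begin{proof}
The covariance decays exponentially, so $\alpha\E(\delta^2)\to\kappa t$. By Poisson's equation,
$\int_0^s(h(X(u))-\bar\mu)\,du$ differs by a bounded term from a martingale whose jumps have
bounded size and bounded rate. The Burkholder--Davis--Gundy inequality then shows that
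$\xi=\sup_{u\leq t}|S(u)-\bar\mu u|$ satisfies $\E(\xi^4)=O(\alpha^{-2})$.

On $\{\xi\leq\eta\}$ use Lemma~\ref{local} with $c=\bar\mu$. On $\{\xi>\eta\}$, both $R$ and
$b_{\bar\mu}(t)\delta^2/(2\bar\mu)$ lie between $0$ and $\delta^2/2\leq\xi^4/\eta^2$. Therefore
\[
\Big|e(t)-\frac{b_{\bar\mu}(t)}{2\bar\mu}\E(\delta^2)\Big|
\leq\omega(\eta)\,\E(\delta^2)+\eta^{-2}\,\E(\xi^4).
\]
Multiply by $\alpha$, let $\alpha\to\infty$, and then let $\eta\to0$.
\end{proof}

\subsection{Variable Arrival Rate}
We now consider the setting of Ross~\cite{Ross} with exponential services. The service rate is a
constant $c>0$. Arrivals form a Cox process, independent of the services, whose intensity
$(\lambda(t))$ is measurable and stationary with mean $\bar\lambda\in(0,\infty)$. The averaged and
frozen queues have intensities $\bar\lambda$ and $\lambda(0)$.

In each of the three queues, let $\P^0$ be the law obtained by weighting $\P$ with the intensity at
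time $0$ divided by $\bar\lambda$. Under $\P^0$ the environment is the one seen by a typical
arriving customer. The busy period started by one customer is then that customer's sojourn time
under the preemptive last-come first-served discipline.

\begin{theo}
For this Cox$/M/1$ queue, the ordering~\eqref{joint} holds under $\P^0$.
\end{theo}
\begin{proof}
Let $(D(t))$ be the Poisson process of potential departures, so that $\tN=D(\tB)$. Let
$\Lambda(t)=\int_0^t\lambda(s)\,ds$. In this proof the $k$th arrival occurs when $\Lambda$ reaches
$\Gamma_k$, where $(\Gamma_k)$, $(D(t))$ and $(\lambda(t))$ are independent. For
$u=(u_1<\cdots<u_n)$, put
\[
Y(u)=\min_{1\leq k\leq n}(\Lambda(u_k)-\Gamma_k).
\]
If the points of $D$ in $[0,t]$ are given by $u$, then $\tB>t$ is almost surely equivalent to
$Y(u)>0$.

Fix $a=(0=a_1<\cdots<a_n)$ with $a_n<t$, and write $a+s$ for its translate by $s$. The function
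$y(s)=Y(a)+\int_{-s}^0\lambda(r)\,dr$ is negative at $s=0$, so
$y(x)^+=\int_0^x\lambda(-s)\ind{y(s)>0}\,ds$. By stationarity, $(\lambda(-s),y(s))$ has the law of
$(\lambda(0),Y(a+s))$. Hence
\[
\E\big(Y(a+t-a_n)^+\big)=\int_0^{t-a_n}\E\big(\lambda(0)\ind{Y(a+s)>0}\big)\,ds .
\]
Integrate over $a_2,\ldots,a_n$. On the left, $a+t-a_n$ runs over $\{0<u_1<\cdots<u_n=t\}$, of
volume $t^{n-1}/(n-1)!$. On the right, $a+s$ runs over $\{0<u_1<\cdots<u_n<t\}$, of volume
$t^n/n!$. Both changes of variables preserve volume. With the $U_k$ of Section~\ref{window}, we get
\[
\bar\lambda\,\P^0(\tB>t\mid D(t)=n)=\frac nt\,\E\big(Y(U_1,\ldots,U_n)^+\big),\qquad n\geq1 .
\]

By~\eqref{P1}, $Y(U_1,\ldots,U_n)^+$ is the variable $\Delta^+$ of the walk
$Z_k=\Lambda(U_k)-\Gamma_k$. The proof of Lemma~\ref{mean} gives
$\E_g(\Delta)=(\bar\lambda t-g)/n$ for this walk. The proof of Proposition~\ref{core}, with
$\max(\lambda(s),g/t)$ as the auxiliary environment, then gives
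\[
\frac1n(\bar\lambda t-g)^+\leq\E_g(\Delta^+)\leq\frac1n\E\big((t\lambda(0)-g)^+\big).
\]
The outer members are again the values for the averaged and frozen queues. The three
probabilities $\P^0(\,\cdot>t\mid D(t)=n)$ are thus ordered for $n\geq1$, and they all equal $1$
for $n=0$. To conclude, set $\psi(t,0)=\psi(t,1)$ and repeat the argument based
on~\eqref{dynkin}, with $D(t)$ and $c$ in place of $1+A(t)$ and $\lambda$.
\end{proof}

\subsection{Limits of the Comparison}
We return to a variable service rate. The lower bound of Theorem~\ref{main} does not extend in any
of the following three directions.

\medskip
\paragraph{\bf Hazard rate order}
Let $\mu(s)=1+\cos(2\pi(s+V))$, with $V$ uniform on $[0,1]$. By Theorem~\ref{main}(a), the ratio
$\P(\tB>t)/\P(\hB>t)$ equals $1$ at the integers and exceeds $1$ elsewhere. It is not monotone, so
neither the hazard rate order nor the likelihood ratio order holds.

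\medskip
\paragraph{\bf Two initial customers}
Let $\tB_2$ be the busy period started with two customers, in a bounded environment where $\mu(0)$
is not almost surely constant. Then
\[
e^{-\lambda t}\,\P(\Gamma_2\leq S(t))\leq\P(\tB_2\leq t)\leq\P(\Gamma_2\leq S(t)).
\]
By Lebesgue's differentiation theorem and stationarity, $S(t)/t\to\mu(0)$ almost surely as
$t\to0$. Hence $\P(\tB_2\leq t)\sim\E(\mu(0)^2)\,t^2/2$, whereas
$\P(\hB_2\leq t)\sim\bar\mu^2t^2/2$. So $\hB_2\st\tB_2$ fails in every such environment.

\medskip
\paragraph{\bf General service requirements}
If all requirements equal $1$, then $\hB\geq1/\bar\mu$. In a frozen environment with a
non-degenerate rate, however, $\P(\tB<1/\bar\mu)>0$.

\section{Appendix: Three classical facts}
\paragraph{\bf Poisson weights}
One has $0\leq\gamma_n\leq1$ and $\gamma_n'=\gamma_{n-1}-\gamma_n$, with $\gamma_0=0$. Each
$\gamma_n$ is therefore $1$-Lipschitz. For $x,y\geq0$,
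\begin{equation}\label{A1}
\sum_{n\geq1}\gamma_n(x)\gamma_n(y)=e^{-x-y}\sum_{k\geq0}\Big(\frac{(\sqrt{xy})^k}{k!}\Big)^2
\leq e^{-(\sqrt x-\sqrt y)^2}.
\end{equation}

\paragraph{\bf The busy period density}
For the $M/M/1$ queue with rates $\lambda$ and $c$, the density of the busy period, which is
defective when $\lambda>c$, is (see Tak\'acs~\cite{Takacs})
\begin{equation}\label{A2}
b_c(t)=c\sum_{n\geq1}\frac{\gamma_n(\lambda t)\,\gamma_n(ct)}{n}.
\end{equation}
In particular $b_c(t)\leq c$.

\medskip
\paragraph{\bf The cyclic lemma}
The walk $\Gamma_k/\Gamma_n-U_k/t$, $0\leq k\leq n$, has exchangeable increments with sum $0$, and
its values for $0\leq k\leq n-1$ are almost surely distinct. Exactly one of the $n$ cyclic shifts
of the increments gives a walk that is positive at times $1,\ldots,n-1$, namely the shift that
starts at the minimum. Hence
\begin{equation}\label{A3}
\P(W_n>0)=1/n,\qquad\P(W_n=0)=0 .
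\end{equation}

\end{document}
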